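\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\title{Dynamic Contracts for a Principal-Agent Hierarchy without Risk Neutrality: A Small-Noise Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Miller and Yang reduced contracting in a chain of principals and agents to a one-dimensional control problem, assuming that every intermediate player values linearly the payment he makes. We study their model with concave valuations at every level, requiring each player to optimize up to an arbitrarily small positive tolerance. For any number of players, smooth utilities, and effort costs whose curvature is bounded above and away from zero, we determine the top player's value up to $O(\sigma^3\log(1/\sigma))$ as the noise level $\sigma$ tends to zero. To this accuracy the cost of moral hazard is $\Lambda\sigma^2$, where $\Lambda$ is the integral of an explicit continued fraction, and a top-level contract on terminal output is optimal. The dimension of the set of efforts needed at order $\sigma^2$ equals the number of valuations that are curved at the first best. In particular, a one-dimensional set of efforts is insufficient as soon as there are two. We also prove two reductions that are exact for every $\sigma$. Linear links can be removed from a hierarchy when the tolerances are matched. If the intermediate players only subcontract, the valuations are Lipschitz and the last player's cost is quadratic, then all contracts may be written on terminal output.
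\end{abstract}

\section{Introduction}

In a principal-agent problem, one party pays another to influence a noisy output. If effort can be observed, the principal prescribes it and pays a fixed wage, and the outcome is the \emph{first best}. If only output can be observed, pay must vary with output and someone must bear the resulting risk. The best that the principal can then achieve is the \emph{second best}, and the gap between the two values is the cost of moral hazard.

The continuous-time theory began with Holmstr\"om and Milgrom \cite{HM}. Sannikov \cite{San} turned the principal's problem into a control problem whose state is the agent's continuation value, and Cvitani\'c, Possama\"i and Touzi \cite{CPT} established this reduction in great generality. Cvitani\'c, Wan and Zhang \cite{CWZ} solved the case of quadratic costs by treating the density of output as the agent's choice. Recently, Huang and Touzi \cite{HT} gave a backward SDE formula for the value when the agent is risk neutral or the utilities are exponential.

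This paper concerns the hierarchy of Miller and Yang \cite{MY},
\[P_0\rightarrow P_1\rightarrow\cdots\rightarrow P_N,\]
in which Player $k$ sees the output of Player $k+1$, pays him $R_{k+1}$, and adds his own effort to that output. The payment contributes $q^k(R_{k+1})$ to the utility of Player $k$. We call $q^k$ a \emph{link}. The main theorem of \cite{MY} states that, if $q^1,\dots,q^{N-1}$ are linear, then Players $1,\dots,N$ act as a single agent, so that Player 0 solves a problem with one state variable. For strictly concave effort utilities, the vector of efforts moreover stays on a fixed curve. Miller and Yang point out that their reduction of the state depends on this risk neutrality.

The closest later work is that of Hubert \cite{Hub}, who builds on the one-period model of Sung \cite{Sung}. Her managers report profits net of wages and therefore control volatility. She solves the case of exponential utilities, and obtains a general reduction under hypotheses on the dynamics of the state variables. Models with three tiers are studied by Keppo, Touzi and Zuo \cite{KTZ} and by Gryglewicz and Mayer \cite{GM}. To our knowledge, none of this work covers the chain of \cite{MY} with general nonlinear links. The difficulty is that the marginal cost to Player $k$ of giving incentives then depends on what he already owes Player $k+1$. This debt is a state variable which Player $k-1$ cannot observe, and such variables accumulate along the chain.

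Our main idea is to avoid continuation values altogether. An entropy argument shows that every incentive compatible contract with a small loss is nearly linear in terminal output, at every level. The hierarchy therefore cannot do much better than a team which jointly minimizes its effort costs and risk premia. Conversely, a chain of contracts which passes these costs downward does almost as well as that team.

The first contribution is a solution of the problem with smooth concave links and any $N$, to second order in the noise level $\sigma$ (Theorem \ref{thm:main}). It gives the value, an explicit contract, and the efforts of all near-optimal contracts. The effort costs are assumed smooth, with curvature bounded above and away from zero.

The second contribution is to identify, in the same regime, the dimension of the set of efforts. It is the number of links that are curved at the first best. Thus the one-dimensional set of \cite{MY} cannot be retained when there are two such links. In an example, the coefficient of $\sigma^2$ in the cost of moral hazard is bounded in $N$, but grows at least linearly in $N$ if efforts are confined to the curve of the risk-neutral model.

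The last contribution consists of two exact reductions, valid for all $\sigma$. A linear link can be removed whatever the other links are (Theorem \ref{thm:merge}); the aggregation in \cite{MY} is the case where all intermediate links are removed. If the intermediate players only subcontract and the last player has a quadratic cost, then one state variable suffices for any number of nonlinear Lipschitz links (Theorem \ref{thm:sub}).

Throughout, the players optimize up to positive tolerances, which may be arbitrarily small. We do not prove that exact best responses exist, although our upper bounds also apply to exactly incentive compatible contracts. When the intermediate players work and several links are nonlinear, we obtain asymptotics and bounds, and not an exact solution for fixed $\sigma$.

Section \ref{sec:setting} gives the model and the main theorem. Section \ref{sec:linear} treats linear links. Section \ref{sec:main} constructs the contract and proves its near-optimality. Section \ref{sec:dim} determines the dimension of the set of efforts, and Section \ref{sec:ex} is devoted to quadratic utilities.

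\section{Problem Formulation}\label{sec:setting}

\subsection{Mathematical Setup}

Let $B$ be a standard Brownian motion on $[0,T]$ with filtration $\mathcal F^B$, and let $\sigma>0$. Let $\cC$ be the space of continuous paths on $[0,T]$ starting at $0$, and let $\W$ be the law of $\sigma B$. We write $H(Q)$ for the relative entropy of a law $Q$ with respect to $\W$, and $\|A\|^2:=\E\int_0^TA(t)^2dt$ for a process $A$.

An \emph{effort} is a bounded progressively measurable map $[0,T]\times\cC\to\R$; the bound may depend on the effort. A \emph{compensation} is a Borel function on $\cC$ which lies in $L^p(\W)$ for some $p>1$. Efforts $A_k$ and compensations $\xi_k$, $1\le k\le N$, determine outputs and payments by
\[X_{N+1}:=\sigma B,\qquad X_k(t):=X_{k+1}(t)+\int_0^tA_k(s,X_{k+1})\,ds,\qquad R_k:=\xi_k(X_k).\]
As in \cite{MY}, the utilities are
\[J^0:=\E\big[X_1(T)+q^0(R_1)\big],\qquad J^k:=\E\Big[\int_0^Tr^k(A_k)\,dt+R_k+q^k(R_{k+1})\Big],\]
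where the last term is absent for $k=N$. We always assume that each $r^k:\R\to\R$ is concave and bounded above, and that each $q^k:\R\to\R$ is concave and strictly decreasing. Payments are measured in the recipient's utility, so curvature of $q^k$ can express the risk aversion of either party. For instance, $q^k=-U^{-1}$ if the payer is risk neutral and the recipient has utility $U$ for money.

An effort $A$ is \emph{simple} if, on each interval $(t_i,t_{i+1}]$ of a deterministic partition, it is constant in time and depends only on the path up to $t_i$. In that case $x\mapsto x+\int_0^\cdot A(s,x)ds$ is a Borel bijection of $\cC$ with a non-anticipating inverse, as one sees interval by interval. Under any given law, every effort is an $L^2$ limit of simple efforts with the same bound.

We call a probability density on $(\cC,\W)$, and the corresponding law, \emph{smooth} if it equals $f(x(t_1),\dots,x(t_n))$, where $f$ is bounded, bounded away from zero, and has bounded derivatives of all orders. We use the following known facts.

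\begin{lemma}\label{lem:facts}
\begin{enumerate}
\item[(i)] Let $X=\sigma B+\int_0^\cdot\mu\,ds$, with $\mu$ bounded and $\mathcal F^B$-progressive. The law $P$ of $X$ has a density with respect to $\W$ with finite moments of all orders, and $H(P)\le\|\mu\|^2/(2\sigma^2)$. There is an effort $\hat\mu$ with $\|\hat\mu(\cdot,X)\|\le\|\mu\|$ such that $X-\int_0^\cdot\hat\mu(s,X)ds$ has law $\W$.
\item[(ii)] If $Q$ is smooth, there is an effort $h$ such that $X=\sigma B+\int_0^\cdot h(s,\sigma B)ds$ has law $Q$ and $\|h(\cdot,\sigma B)\|^2=2\sigma^2H(Q)$. If the density depends only on $x(T)$, this drift is a function of $(t,X(t))$.
\end{enumerate}
\end{lemma}

Part (i) consists of Girsanov's theorem and the innovation theorem; see \cite[Chapters 6 and 7]{LS} and \cite[Proposition 1]{Leh}. Part (ii) describes F\"ollmer's drift; see \cite[Theorem 4, Lemma 6 and Section 2.5]{Leh}. By (i), all payments are integrable, and each $J^k$ is well defined in $[-\infty,\infty)$.

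\subsection{Economic Problem}

Player $k\geq1$ has a reservation utility $w_k$ and a tolerance $\eps_k>0$. Given his compensation, he chooses his own effort together with any arrangement that the players below him will accept and follow.

\begin{definition}
The sets $\cP_k$ of \emph{feasible plans} for Players $k,\dots,N$ are defined backward, with $\cP_{N+1}$ consisting of the empty plan. A \emph{response} of Player $k$ is a pair $(A_k,\pi)$ with $\pi\in\cP_{k+1}$. Let $V_k(\xi_k)$ be the supremum of $J^k$ over all responses. Then $\cP_k$ consists of the compensations $\xi_k$, together with responses $(A_k,\pi)$, such that
\[J^k>V_k(\xi_k)-\eps_k\qquad\text{and}\qquad J^k>w_k.\]
The value of Player 0 is $V:=\sup_{\cP_1}J^0$.
\end{definition}

The two inequalities are incentive compatibility and individual rationality. They are nested as in the proof of \cite[Theorem 2]{MY}. That proof works with exact best responses; the tolerances allow us to proceed without assuming that these exist. A feasible plan without further qualification is an element of $\cP_1$.

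\subsection{Main Result}

The main theorem needs the following regularity.
\begin{itemize}
\item[(S)] All $r^k$ and $q^k$ are $C^3$, and each $(r^k)''$ lies between two negative constants.
\end{itemize}
No growth condition is placed on the links.

We first describe the first best. For $a\in\R^N$, the wages which just compensate the constant efforts $a$ are
\[R_N(a):=w_N-Tr^N(a_N),\qquad R_k(a):=w_k-Tr^k(a_k)-q^k(R_{k+1}(a)).\]
The function $T\sum_ka_k+q^0(R_1(a))$ is strictly concave. Bounding each link by a tangent line shows that it tends to $-\infty$ as $|a|\to\infty$. Let $\bar a$ be its maximizer, $\bar V$ its maximum, and $\bar R_k:=R_k(\bar a)$. Put $\gamma_0:=1$ and, for $1\le k\le N$,
\[\gamma_k:=-\gamma_{k-1}(q^{k-1})'(\bar R_k),\qquad
\alpha_k:=-\gamma_k(r^k)''(\bar a_k),\qquad
\rho_k:=-\frac{\gamma_{k-1}}{\gamma_k^2}(q^{k-1})''(\bar R_k).\]
Then $\gamma_k,\alpha_k>0$ and $\rho_k\ge0$, and the first-order conditions read $\gamma_k(r^k)'(\bar a_k)=-1$. The number of curved links is
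\[d:=\#\{k:\rho_k>0\}.\]

For $\tau\ge0$ define
\begin{equation}\label{eq:cf}
m_0:=0,\qquad m_k(\tau):=\frac{\rho_k+m_{k-1}(\tau)}{1+\tau(\rho_k+m_{k-1}(\tau))/\alpha_k},\qquad \Lambda:=\frac12\int_0^Tm_N(\tau)\,d\tau .
\end{equation}
This is the Stieltjes continued fraction of a string with masses $\rho_k$ and segments of lengths $1/\alpha_k$; see \cite{GK}. Define also polynomials $p_k$ and rational functions $z_k,\kappa_k$ of $\tau$ by
\begin{equation}\label{eq:poly}
p_1:=1,\quad p_{k+1}:=p_k+\frac{\tau}{\alpha_k}\sum_{j\le k}\rho_jp_j,\qquad
z_k:=\frac{p_k}{p_{N+1}},\qquad \kappa_k:=\frac1{\alpha_k}\sum_{j\le k}\rho_jz_j,
\end{equation}
and a Gaussian martingale $g=(g_1,\dots,g_N)$ by
\[g_k(t):=-\int_0^t\kappa_k(T-s)\,dB(s).\]

To compare with the curve of efforts in \cite{MY}, we use Assouad's notion of dimension.

\begin{definition}
A set $\Gamma\subseteq\R^N$ has \emph{dimension at most $n$ with constant $M$} if, whenever $0<r\le R$, its intersection with any ball of radius $R$ can be covered by at most $M(R/r)^n$ balls of radius $r$.
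\end{definition}

Lipschitz graphs over $n$-dimensional subspaces have this property. So does the curve of \cite{MY}, with $n=1$, since its coordinates are nondecreasing functions of their sum.

\begin{theorem}\label{thm:main}
Assume (S). There are $K,\sigma_0>0$, depending only on $T$, $N$ and the $r^k,q^k,w_k$, such that the following hold whenever $0<\sigma\le\sigma_0$ and $0<\eps_k\le\sigma^2$ for all $k$.
\begin{enumerate}
\item[(a)] The value satisfies
\[\bar V-\Lambda\sigma^2-K\sigma^3\ \le\ V\ \le\ \bar V-\Lambda\sigma^2+K\sigma^3\log(1/\sigma).\]
There is a compensation $\xi_1$, depending only on $X_1(T)$, which belongs to a feasible plan and gives Player 0 at least the lower bound in every feasible plan to which it belongs.
\item[(b)] Every feasible plan satisfies
\[\sum_{k=1}^N\|A_k-\bar a_k-\sigma g_k\|^2\le K\big(V-J^0+\sigma^3\log(1/\sigma)\big).\]
\item[(c)] There is a $d$-dimensional subspace of $\R^N$ on which $g(t)$ is a nondegenerate Gaussian vector for every $t\in(0,T]$. Given $n<d$ and $M$, there are $c,\sigma_1>0$ with the following property. If $\sigma\le\sigma_1$ and a feasible plan has $(A_1(t),\dots,A_N(t))\in\Gamma_t$ almost surely for almost every $t$, where the deterministic sets $\Gamma_t$ have dimension at most $n$ with constant $M$, then
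\[J^0\le V-c\sigma^2.\]
\end{enumerate}
\end{theorem}

The constants do not depend on the tolerances, so the estimates persist when the $\eps_k$ tend to zero, in any order, with $\sigma$ fixed. The sets $\Gamma_t$ may depend on $\sigma$. Corollary \ref{cor:large} shows that small noise also describes certain large hierarchies with a fixed noise level.

\section{Contract for a Risk-Neutral Link}\label{sec:linear}

A risk-neutral agent can be sold the firm \cite{Sha}. In a hierarchy, what a player sells is his own contract. The argument uses no description of the optimal contracts above or below the link, and it does not require (S).

\begin{theorem}\label{thm:merge}
Let $1\le k\le N-1$. Suppose that $q^k(R)=-\beta R$ and $\eps_k\le\beta\eps_{k+1}$. Then, for every $\sigma$, the value $V$ is unchanged if Players $k$ and $k+1$ are replaced by one player with effort utility
\[\tilde r(s):=\sup_{a\in\R}\big[r^k(s-a)+\beta r^{k+1}(a)\big],\]
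link $\beta q^{k+1}$ (absent if $k+1=N$), reservation utility $w_k+\beta w_{k+1}$ and tolerance $\eps_k$.
\end{theorem}

\begin{proof}
The function $\tilde r$ is finite, concave and bounded above. Fix a compensation $\xi$ for Player $k$, and let $\tilde J$ and $\tilde V(\xi)$ be the utility and value of the merged player. For efforts $A_k,A_{k+1}$ and $\pi\in\cP_{k+2}$, the sum
\[G:=J^k+\beta J^{k+1}=\E\Big[\xi(X_k)+\int_0^T\big(r^k(A_k)+\beta r^{k+1}(A_{k+1})\big)dt+\beta q^{k+1}(R_{k+2})\Big]\]
does not depend on $\xi_{k+1}$. The merged response $(A_k+A_{k+1},\pi)$ has the same output $X_k$ and has $\tilde J\ge G$. Since $J^{k+1}>w_{k+1}$ on $\cP_{k+1}$, every response of Player $k$ satisfies
\begin{equation}\label{eq:merge}
J^k\le\tilde J-\beta w_{k+1}.
\end{equation}

Conversely, suppose that $\tilde V(\xi)$ is finite, and let $(\tilde A,\pi)$ be a merged response with $\tilde J>\tilde V(\xi)-\eps_k$. Take $\delta>0$ with $\tilde J-\delta>\tilde V(\xi)-\eps_k$. By continuity, there is a step function $\psi$ such that $a=\psi(s)$ attains $\tilde r(s)$ within $\delta/(2T)$ on the bounded range of $\tilde A$. Let $A_{k+1}$ be a simple approximation of $\psi(\tilde A)$ with the same bound. Then $X_{k+2}$ is a non-anticipating function of $X_{k+1}$, so $A_k:=\tilde A-A_{k+1}$ is an effort of Player $k$. The output $X_k$ is that of the merged response, and $G>\tilde J-\delta$ if the approximation is close enough.

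Put $f:=G-\beta w_{k+1}-\delta$ and
\[\xi_{k+1}(x):=\frac1\beta\Big[\xi\Big(x+\int_0^\cdot A_k(s,x)ds\Big)+\int_0^Tr^k(A_k(t,x))dt-f\Big].\]
This is a compensation by Lemma \ref{lem:facts}(i) and H\"older's inequality. It makes $J^k=f$ whatever Player $k+1$ does. Hence $\beta V_{k+1}(\xi_{k+1})\le\tilde V(\xi)-f$. The response $(A_{k+1},\pi)$ gives
\[\beta J^{k+1}=G-f=\beta w_{k+1}+\delta,\qquad G-f>\tilde V(\xi)-f-\eps_k\ge\beta\big(V_{k+1}(\xi_{k+1})-\eps_{k+1}\big).\]
So $(\xi_{k+1},A_{k+1},\pi)\in\cP_{k+1}$. We have found a response of Player $k$ with the given output and with
\begin{equation}\label{eq:merge2}
J^k=f>\tilde J-\beta w_{k+1}-2\delta .
\end{equation}

By \eqref{eq:merge} and \eqref{eq:merge2}, $V_k(\xi)=\tilde V(\xi)-\beta w_{k+1}$ whenever $\tilde V(\xi)<\infty$. This identity also holds if $\tilde V(\xi)=\infty$. Indeed, individual rationality and Jensen's inequality bound $\E R_N,\dots,\E R_{k+2}$ from below on $\cP_{k+2}$, one after another. Thus $\E q^{k+1}(R_{k+2})$ is bounded above, and $\tilde V(\xi\wedge n)<\infty$. It follows that $V_k(\xi)\ge\tilde V(\xi\wedge n)-\beta w_{k+1}\to\infty$.

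Now \eqref{eq:merge}, and \eqref{eq:merge2} with $\delta$ small, show that the same pairs $(\xi,X_k)$ arise from feasible plans in the two hierarchies. The utilities of Players $0,\dots,k-1$ depend on such a plan only through this pair.
\end{proof}

If $q^k(R)=-\beta_kR$ and $\eps_k\le\beta_k\eps_{k+1}$ for all $1\le k\le N-1$, repeated merging leaves a single agent. His effort utility and reservation utility are
\[s\mapsto\sup\Big\{\sum_j\beta_1\cdots\beta_{j-1}r^j(a_j):\sum_ja_j=s\Big\}\qquad\text{and}\qquad\sum_j\beta_1\cdots\beta_{j-1}w_j.\]
This is the aggregate agent of \cite[Theorem 2]{MY}. In general, one more agent remains for each nonlinear intermediate link.

\begin{corollary}\label{cor:large}
Fix $\sigma>0$ and a hierarchy satisfying (S). Replace each Player $k\ge1$ by a chain of $n$ players with the same $r^k$ and $w_k$, joined by the links $R\mapsto-R$. Replace each original link $q^k$ by $nq^k(\cdot/n)$. If all players have a common tolerance in $(0,\sigma^2/n]$, then as $n\to\infty$ the value is
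\[n\bar V-\Lambda\sigma^2/n+O(n^{-2}\log n).\]
\end{corollary}

\begin{proof}
By Theorem \ref{thm:merge}, the $k$th chain merges into one player with effort utility $nr^k(\cdot/n)$ and reservation utility $nw_k$. Dividing all efforts, outputs, payments and utilities by $n$ gives the original hierarchy, with noise level $\sigma/n$ and tolerances at most $(\sigma/n)^2$. Apply Theorem \ref{thm:main}(a).
\end{proof}

\section{Contract for Principal-Agent Hierarchy}\label{sec:main}

In this section we assume (S) and prove Theorem \ref{thm:main}(a) and (b). The letter $K$ and the symbol $O(\cdot)$ refer to constants which depend only on $T$, $N$ and the $r^k,q^k,w_k$.

\subsection{The Setting}

We measure everything relative to the first best. For $1\le k\le N$, let
\begin{align*}
\ell_k(u)&:=\gamma_k\big[r^k(\bar a_k)-r^k(\bar a_k+u)\big]-u,\\
\Psi_k(s)&:=\gamma_{k-1}\big[q^{k-1}(\bar R_k)-q^{k-1}(\bar R_k+s/\gamma_k)\big]-s.
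\end{align*}
These functions are convex and $C^3$, and they vanish at $0$ together with their first derivatives. In particular they are nonnegative. For some constants $0<c_-\le c_+$,
\[\ell_k''(0)=\alpha_k,\qquad c_-\le\ell_k''\le c_+,\qquad\Psi_k''(0)=\rho_k,\qquad\Psi_k'>-1.\]
We think of $\ell_k$ as the cost of distorting effort and of $\Psi_k$ as a risk premium.

Given efforts and compensations, put
\[u_k:=A_k-\bar a_k,\qquad Y_k:=\sigma B+\int_0^\cdot\sum_{j\ge k}u_j\,ds,\qquad S_k:=\gamma_k(R_k-\bar R_k),\qquad\eta_k:=S_k-Y_k(T).\]
The path $Y_k$ differs from $X_k$ by a fixed linear function of time, and $\eta_k$ is the departure of the payment from a linear one. We have $Y_k(T)-Y_{k+1}(T)=\int_0^Tu_kdt$ and $\E Y_{N+1}(T)=0$. Substitution therefore gives
\begin{align}
\gamma_k(J^k-w_k)&=\E\Big[\eta_k-\int_0^T\ell_k(u_k)dt-\eta_{k+1}-\Psi_{k+1}(S_{k+1})\Big],\label{eq:surplus}\\
\cL:=\bar V-J^0&=\E\big[\eta_1+\Psi_1(S_1)\big],\label{eq:loss}
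\end{align}
where the last two terms of \eqref{eq:surplus} are absent for $k=N$. We call $\cL$ the \emph{loss}. Define the total cost
\[F:=\sum_{k=1}^N\Big[\int_0^T\ell_k(u_k)dt+\Psi_k(S_k)\Big].\]
Summing \eqref{eq:surplus} and using individual rationality shows that $\E\eta_k\ge0$ on $\cP_k$, and that every feasible plan satisfies
\begin{equation}\label{eq:basic}
\E F\le\cL,\qquad 0\le\E\eta_k\le\cL\quad(1\le k\le N).
\end{equation}

The next lemma gives the optimality conditions and the value for the quadratic approximation of $\E F$ in which the $\eta_k$ are ignored.

\begin{lemma}\label{lem:lq}
Let $x_k:=B(T)+\int_0^T\sum_{j\ge k}g_j\,dt$. Then
\[\alpha_kg_k(t)+\E\Big[\sum_{j\le k}\rho_jx_j\,\Big|\,\mathcal F^B(t)\Big]=0,\qquad
\frac12\sum_{k=1}^N\big(\alpha_k\|g_k\|^2+\rho_k\E x_k^2\big)=\Lambda.\]
\end{lemma}

\begin{proof}
By \eqref{eq:poly}, $z_{k+1}-z_k=\tau\kappa_k$ and $z_{N+1}=1$. The stochastic Fubini theorem then gives $x_k=\int_0^Tz_k(T-s)dB(s)$, and the first identity follows from the definition of $\kappa_k$.

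By the It\^o isometry, the left side of the second identity is half the integral over $\tau\in[0,T]$ of
\[\sum_k\big(\alpha_k\tau\kappa_k^2+\rho_kz_k^2\big)=\sum_k\sum_{j\le k}\rho_jz_j(z_{k+1}-z_k)+\sum_j\rho_jz_j^2=\sum_j\rho_jz_j.\]
Induction using \eqref{eq:cf} and \eqref{eq:poly} gives $m_k=\sum_{j\le k}\rho_jp_j/p_{k+1}$. Hence the last sum is $m_N$.
\end{proof}

\subsection{The Contract}

In the contract below, each player hands his compensation down to his subordinate. He deducts his own effort cost, a fraction $1-\theta$ of the risk premium, and a small fee. His utility is then almost independent of what the subordinate does, so we never need to compute a best response.

Fix $b>0$, $\theta\in(0,1/(2N)]$, and simple efforts $u_1,\dots,u_N$, all regarded as functions of a noise path $\omega\in\cC$. For each $\omega$ let $Y_k:=\omega+\int_0^\cdot\sum_{j\ge k}u_jds$. Starting from $\eta_0:=b$ and $\ell_0:=0$, define $\eta_k$ and $S_k=Y_k(T)+\eta_k$ by
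\begin{equation}\label{eq:contract}
\eta_k+(1-\theta)\Psi_k(S_k)=\eta_{k-1}-\int_0^T\ell_{k-1}(u_{k-1})dt-2\theta b,\qquad1\le k\le N.
\end{equation}
The map $s\mapsto s+(1-\theta)\Psi_k(s)$ fixes $0$ and has slope at least $\theta$. So \eqref{eq:contract} has a unique solution, and $S_k$ grows at most linearly in $\sup_t|\omega(t)|$.

Each map $\omega\mapsto Y_k$ is a bijection with a non-anticipating inverse. Hence $R_k:=\bar R_k+S_k/\gamma_k$, written as a function of $X_k$, defines a compensation $\xi_k$. Likewise $\bar a_k+u_k$, written as a function of $X_{k+1}$, defines a \emph{recommended effort} for Player $k$. The top-level compensation is determined by
\[S_1+(1-\theta)\Psi_1(S_1)=X_1(T)-T\sum_j\bar a_j+(1-2\theta)b,\]
so it depends only on $X_1(T)$.

\begin{proposition}\label{prop:contract}
Suppose that these $u_k$ and $S_k$, evaluated at $\omega=\sigma B$, satisfy $\E F<(1-2N\theta)b$. Then $\xi_1$ belongs to a feasible plan, and every feasible plan containing $\xi_1$ has $\cL<b$.
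\end{proposition}

\begin{proof}
By \eqref{eq:contract}, on every path,
\begin{equation}\label{eq:cap}
\eta_k+(1-\theta)\Psi_k(S_k)\le b.
\end{equation}
Since $\E\eta_{k+1}\ge0$ on $\cP_{k+1}$, it follows from \eqref{eq:surplus} that $V_k(\xi_k)<\infty$. Thus $\xi_k$ belongs to a plan in $\cP_k$ as soon as some response gives $J^k>w_k$: one takes a response whose utility is close enough to $V_k(\xi_k)$.

For $k=N$ the recommended effort is such a response, because summing \eqref{eq:contract} gives
\[\E\Big[\eta_N-\int_0^T\ell_N(u_N)dt\Big]\ge(1-2N\theta)b-\E F>0.\]

Now take any plan in $\cP_k$ containing $\xi_k$. Its efforts and lower compensations need not be the recommended ones. Under this plan $\E\eta_k\ge0$, so \eqref{eq:cap} gives $\E\Psi_k(S_k)\le b/(1-\theta)\le 2b$. The first inequality is strict, since $J^k>w_k$ makes $\E\eta_k>0$.

If $k\ge2$, let Player $k-1$ choose this plan and his recommended effort. The realized values of $u_{k-1},\eta_{k-1},\eta_k$ and $S_k$ are their values at the path $\omega$ which corresponds to the realized $Y_k$. They therefore satisfy \eqref{eq:contract}, and \eqref{eq:surplus} becomes
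\[\gamma_{k-1}(J^{k-1}-w_{k-1})=2\theta b-\theta\,\E\Psi_k(S_k)>0.\]
By downward induction, $\xi_1$ belongs to a feasible plan. For any such plan, \eqref{eq:loss} and \eqref{eq:contract} give $b-\cL=2\theta b-\theta\,\E\Psi_1(S_1)>0$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}(a)]
Let $\sigma$ be small, $L:=\log(1/\sigma)$, $\theta:=\sigma$ and $0<b\le(\Lambda+1)\sigma^2$. On a partition of mesh at most $\sigma^2$, put
\[u(t):=\sigma g(t_i)\mathbf 1_{\{|g(t_i)|\le L\}},\qquad t\in(t_i,t_{i+1}],\]
where $g(t_i)$ is represented as a Borel function of the noise path up to $t_i$. The variable $Z:=1+|B(T)|+\sup_t|g(t)|$ has Gaussian tails. So every moment of $Z\mathbf 1_{\{Z>L\}}$ vanishes faster than any power of $\sigma$. We have $\|u_k-\sigma g_k\|=O(\sigma^2)$ and $|u_k|+|Y_k(T)|\le K\sigma Z$. Hence
\begin{equation}\label{eq:approx}
\E\int_0^T\ell_k(u_k)dt=\tfrac12\alpha_k\sigma^2\|g_k\|^2+O(\sigma^3),\qquad\E Y_k(T)^2=\sigma^2\E x_k^2+O(\sigma^3).
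\end{equation}

We claim that $\eta_k=O(\sigma^2Z^2)$ on $\{Z\le L\}$. This holds for $k=0$. If it holds for $k-1$, the right side of \eqref{eq:contract} is $O(\sigma^2Z^2)$, and so $S_k+(1-\theta)\Psi_k(S_k)=O(\sigma Z)$. The increasing map $s\mapsto s+(1-\theta)\Psi_k(s)$ has slope at least $1/2$ on a fixed neighborhood of $0$, and $\sigma L\to0$. Therefore $S_k=O(\sigma Z)$ and $\Psi_k(S_k)=O(\sigma^2Z^2)$, and \eqref{eq:contract} proves the claim for $k$. Taylor's formula now gives
\[\Psi_k(S_k)=\tfrac12\rho_kY_k(T)^2+O(\sigma^3Z^3)\qquad\text{on }\{Z\le L\}.\]

On every path, the inverse of that map is $\sigma^{-1}$-Lipschitz. Induction in \eqref{eq:contract} then gives $|\eta_k|+\Psi_k(S_k)\le K\sigma^{-k}Z^2$. So the event $\{Z>L\}$ contributes $O(\sigma^3)$ to $\E\Psi_k(S_k)$.

With \eqref{eq:approx} and Lemma \ref{lem:lq}, we obtain $\E F+2N\theta b\le\Lambda\sigma^2+K_1\sigma^3$, where $K_1>0$ does not depend on $b$. Apply Proposition \ref{prop:contract} with $b:=\Lambda\sigma^2+2K_1\sigma^3$. This also proves the assertion about $\xi_1$.
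\end{proof}

\subsection{Optimality for Principal}

We must exclude the possibility that an irregular, path-dependent contract gives incentives with less risk. The following estimate does so. Its proof adapts the argument behind the Bou\'e--Dupuis variational formula \cite{BD,Leh}. Put
\[\nu:=Nc_+/c_-,\qquad\eps:=\max_k\gamma_k\eps_k.\]

\begin{lemma}\label{lem:rigid}
For every $\sigma>0$, every feasible plan and every $k$,
\[\E|\eta_k|\le10\nu\cL+3c_+\sigma^2+2\eps.\]
\end{lemma}

\begin{proof}
We may assume that $\cL<\infty$. Write $\eta_k=\zeta(Y_k)$, where $\zeta\in L^1(\W)$ by Lemma \ref{lem:facts}(i), and put $\lambda:=2c_+\sigma^2$. By \eqref{eq:basic}, $\sum_j\|u_j\|^2\le2\cL/c_-$. So the drift of each $Y_j$ has squared norm at most $2N\cL/c_-$. In particular, the law $P$ of $Y_k$ satisfies $\lambda H(P)\le2\nu\cL$.

Let $Q$ be smooth. Take $\hat\mu$ from Lemma \ref{lem:facts}(i), applied to $Y_{k+1}$, so that $I:=Y_{k+1}-\int_0^\cdot\hat\mu\,ds$ has law $\W$. Take $h$ from Lemma \ref{lem:facts}(ii). Player $k$ can keep the plan below him and replace $u_k$ by $h(\cdot,I)-\hat\mu(\cdot,Y_{k+1})$. Then $Y_k$ has law $Q$, and
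\[\E\int_0^T\ell_k(h-\hat\mu)dt\le c_+\big(\|h\|^2+\|\hat\mu\|^2\big)\le\lambda H(Q)+2\nu\cL.\]
The last two terms of \eqref{eq:surplus} do not change. Incentive compatibility, together with $\ell_k\ge0$ and $\E\eta_k\le\cL$, therefore gives
\begin{equation}\label{eq:gibbs}
\int\zeta\,dQ-\lambda H(Q)\le b_0:=(1+2\nu)\cL+\eps.
\end{equation}

A density which is bounded above and away from zero is an almost everywhere limit of uniformly bounded smooth densities. By dominated convergence, \eqref{eq:gibbs} holds for all such densities. Let $\zeta_n$ be $\zeta$ truncated to $[-n,n]$, and take $dQ=C_n^{-1}e^{\zeta_n/\lambda}d\W$, where $C_n$ is the normalizing constant. Then \eqref{eq:gibbs} implies
\[\lambda\log C_n-C_n^{-1}\int(\zeta+n)^-d\W\le b_0.\]
Letting $n\to\infty$ gives $\int e^{(\zeta-b_0)/\lambda}d\W\le1$, and hence $\int e^{(\zeta-b_0)^+/\lambda}d\W\le2$. The entropy inequality $\int\varphi\,dP\le H(P)+\log\int e^\varphi d\W$ now yields
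\[\E\eta_k^+\le b_0+\lambda H(P)+\lambda\log2\le(1+4\nu)\cL+\eps+2c_+\sigma^2\log2.\]
Since $\E\eta_k\ge0$, we have $\E|\eta_k|\le2\E\eta_k^+$. The claim follows because $\nu\ge1$ and $4\log2<3$.
\end{proof}

\begin{proposition}\label{prop:opt}
If $\sigma$ is small enough and $\eps_k\le\sigma^2$ for all $k$, then every feasible plan satisfies
\[\cL\ge\Lambda\sigma^2+\frac{c_-}4\sum_k\|u_k-\sigma g_k\|^2-K\sigma^3\log(1/\sigma).\]
\end{proposition}

\begin{proof}
Assume that $\cL<\infty$, and let $L:=\log(1/\sigma)$. Put $\Delta_k:=u_k-\sigma g_k$, $\|\Delta\|^2:=\sum_k\|\Delta_k\|^2$ and $D_k:=\int_0^T\sum_{j\ge k}\Delta_jdt$. Then
\[S_k=\sigma x_k+D_k+\eta_k,\qquad\E D_k^2\le NT\|\Delta\|^2.\]

Since $\ell_k$ is $C^3$ and $\ell_k''$ is bounded, $|\ell_k'(y)-\alpha_ky|\le Ky^2$ and $|\ell_k(y)-\alpha_ky^2/2|\le K|y|^3$ for all $y$. Strong convexity at the point $\sigma g_k$ gives
\begin{equation}\label{eq:low1}
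\E\int_0^T\ell_k(u_k)dt\ge\frac{\alpha_k\sigma^2}2\|g_k\|^2+\sigma\alpha_k\E\int_0^Tg_k\Delta_kdt+\frac{c_-}2\|\Delta_k\|^2-K\sigma^2\|\Delta\|-K\sigma^3.
\end{equation}

Next let $s_k:=\sigma x_k\mathbf 1_{\{|x_k|\le L\}}$. By Taylor's formula and the Gaussian tails of $x_k$,
\[|\Psi_k'(s_k)|\le K\sigma L,\qquad\E|\Psi_k'(s_k)-\sigma\rho_kx_k|^2\le K\sigma^4,\qquad\E\Psi_k(s_k)=\frac{\rho_k\sigma^2}2\E x_k^2+O(\sigma^3).\]
Also $\Psi_k'(s_k)(\sigma x_k-s_k)=0$, because one of the factors always vanishes. Convexity therefore gives $\Psi_k(S_k)\ge\Psi_k(s_k)+\Psi_k'(s_k)(D_k+\eta_k)$. By Lemma \ref{lem:rigid},
\begin{equation}\label{eq:low2}
\E\Psi_k(S_k)\ge\frac{\rho_k\sigma^2}2\E x_k^2+\sigma\rho_k\E[x_kD_k]-K\sigma^2\|\Delta\|-K\sigma L(\cL+\sigma^2).
\end{equation}

Sum \eqref{eq:low1} and \eqref{eq:low2} over $k$. The terms with $g_k\Delta_k$ and $x_kD_k$ add up to
\[\sigma\sum_k\E\int_0^T\Delta_k(t)\Big(\alpha_kg_k(t)+\sum_{j\le k}\rho_jx_j\Big)dt.\]
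This vanishes by Lemma \ref{lem:lq}, since $\Delta_k$ is $\mathcal F^B$-adapted. Using \eqref{eq:basic}, the second identity of Lemma \ref{lem:lq} and Young's inequality, we obtain
\[(1+K\sigma L)\cL\ge\Lambda\sigma^2+\frac{c_-}3\|\Delta\|^2-K\sigma^3L.\]
Dividing by $1+K\sigma L$ completes the proof.
\end{proof}

Proposition \ref{prop:opt} gives the upper bound in Theorem \ref{thm:main}(a). It also gives part (b), because the lower bound in (a) shows that $\cL\le\Lambda\sigma^2+K\sigma^3+V-J^0$.

\begin{remark}\label{rem:exact}
The proofs of \eqref{eq:basic}, Lemma \ref{lem:rigid} and Proposition \ref{prop:opt} use only two properties of a plan: $J^k\ge w_k$, and Player $k$ cannot gain more than $\eps_k$ by changing his own effort alone. They therefore apply to every exactly incentive compatible and individually rational plan. They also show that Player 0 would gain nothing at order $\sigma^2$ if he could dictate all the compensations $\xi_k$.
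\end{remark}

When the slopes of the links vary little, the same two tools give bounds for every noise level. Let
\[\mathcal T:=\inf_u\ \E\sum_{k=1}^N\Big[\int_0^T\ell_k(u_k)dt+\Psi_k(Y_k(T))\Big],\]
where $u$ ranges over bounded $\mathcal F^B$-progressive processes. This is a convex control problem with no incentive constraints.

\begin{corollary}
Assume (S), and suppose that $\delta:=\sum_k\sup|\Psi_k'|<1/2$. Then, for every $\sigma>0$ and all positive tolerances,
\[\frac{\mathcal T-\delta(3c_+\sigma^2+2\eps)}{1+10\nu\delta}\le\bar V-V\le\frac{\mathcal T}{1-2\delta}.\]
\end{corollary}

\begin{proof}
Every feasible plan has $\mathcal T\le\E F+\delta\max_k\E|\eta_k|$. So \eqref{eq:basic} and Lemma \ref{lem:rigid} give the first inequality.

For the second, let $b>\mathcal T/(1-2\delta)$, and choose simple $u$ with cost $\mathcal T'<(1-2\delta)b$. The recursion \eqref{eq:contract} gives $-F\le\eta_k\le b$, and $F$ is integrable because the $\Psi_k$ are Lipschitz. Thus $\E F\le\mathcal T'+\delta(b+\E F)$, that is, $\E F\le(\mathcal T'+\delta b)/(1-\delta)<b$. This bound does not depend on $\theta$, so Proposition \ref{prop:contract} applies for small $\theta$.
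\end{proof}

\section{Details on the Set of Efforts}\label{sec:dim}

In the risk-neutral hierarchy, the marginal costs of all players move in fixed proportions, and this confines the efforts to a curve. We now show that each further curved link adds one direction of variation.

\begin{lemma}\label{lem:rank}
The subspace $E\subseteq\R^N$ spanned by the vectors $\kappa(\tau)=(\kappa_1(\tau),\dots,\kappa_N(\tau))$, $\tau\ge0$, has dimension $d$. For $t\in(0,T]$, the covariance matrix of $g(t)$ has range $E$.
\end{lemma}

\begin{proof}
The dimension of $E$ is that of the span of the functions $\kappa_1,\dots,\kappa_N$. By \eqref{eq:poly}, this is the span of the functions $p_j/p_{N+1}$ with $\rho_j>0$. The polynomials $p_k$ are nonzero and have nonnegative coefficients. Hence $\deg p_{k+1}\ge\deg p_k$, with strict inequality when $\rho_k>0$. The $d$ polynomials $p_j$ with $\rho_j>0$ thus have distinct degrees, and they are linearly independent.

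For $v\in\R^N$, the variance of $v\cdot g(t)$ is $\int_{T-t}^T(v\cdot\kappa(\tau))^2d\tau$. A rational function which vanishes on an interval vanishes identically. So this variance is zero exactly when $v\perp E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
The first assertion is Lemma \ref{lem:rank}. For $t\in[T/2,T]$, the covariance of $g(t)$ lies between those of $g(T/2)$ and $g(T)$. Hence, uniformly in such $t$, the vector $g(t)$ falls in any given ball of radius $2r$ with probability at most $Kr^d$, and there is $R\ge1$ with $\mathbb P(|g(t)|>R)\le1/4$.

The set $\Gamma_t':=(\Gamma_t-\bar a)/\sigma$ also has dimension at most $n$ with constant $M$. For $r\le1$, cover its intersection with the ball of radius $2R$ about the origin by at most $M(2R/r)^n$ balls of radius $r$. This gives
\[\mathbb P\big(\operatorname{dist}(g(t),\Gamma_t')<r\big)\le\tfrac14+KM(2R)^nr^{d-n}.\]
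Since $n<d$, we can fix $r$, independently of $\sigma$ and $t$, so that the right side is at most $1/2$. Then
\[\sum_k\|A_k-\bar a_k-\sigma g_k\|^2\ge\frac T4r^2\sigma^2,\]
and the conclusion follows from part (b).
\end{proof}

By Remark \ref{rem:exact}, an exactly incentive compatible and individually rational plan with efforts in such sets likewise has loss at least $(\Lambda+c)\sigma^2$, for some $c>0$ and all small $\sigma$.

\section{Example: Quadratic Utilities}\label{sec:ex}

\subsection{Intermediate Players Who Work}

Fix $\alpha,\rho>0$, and let
\[r^k(a):=-\frac\alpha2a^2,\qquad w_k:=0,\qquad q^{k-1}(R):=-\bar R_k-\frac{e^{\rho(R-\bar R_k)}-1}\rho,\qquad\bar R_k:=\frac{(N-k+1)T}{2\alpha}.\]
These links correspond to logarithmic utility for money. The first-order conditions show that $\bar a_k=1/\alpha$ and that the $\bar R_k$ are indeed the first-best wages. We have $\gamma_k=1$, $\alpha_k=\alpha$, $\rho_k=\rho$ and $d=N$. If the intermediate links were replaced by their tangent lines at the first best, the curve of efforts in \cite{MY} would be the diagonal $A_1=\dots=A_N$.

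\begin{proposition}
In this example, $\Lambda\le\sqrt{\alpha\rho T}$ for every $N$. On the other hand, for fixed $N$ and $\eps_k\le\sigma^2$, any feasible plans with $A_1=\dots=A_N$ satisfy
\[\liminf_{\sigma\to0}\frac{\cL}{\sigma^2}\ge\rho T\,\frac{N(N-1)}{4(2N+1)}.\]
\end{proposition}

\begin{proof}
For $\tau>0$, the map $m_{k-1}\mapsto m_k$ in \eqref{eq:cf} is increasing, and its positive fixed point solves $m(\rho+m)=\alpha\rho/\tau$. Thus $m_N(\tau)\le\sqrt{\alpha\rho/\tau}$, which gives the bound on $\Lambda$.

For the second claim we may assume that $\cL=O(\sigma^2)$. Then $\E Y_k(T)^2=O(\sigma^2)$ by \eqref{eq:basic}, and $\E|\eta_k|=O(\sigma^2)$ by Lemma \ref{lem:rigid}. The numbers $\phi_k:=1-3(N-k+1)/(2N+1)$ satisfy
\[\sum_k(N-k+1)\phi_k=0,\qquad\sum_k\phi_k=\sum_k\phi_k^2=\frac{N(N-1)}{2(2N+1)}.\]
On the diagonal, $Y_k(T)=\sigma B(T)+(N-k+1)\int_0^Tu_1dt$. Hence $\sum_k\phi_kY_k(T)=\sigma B(T)\sum_k\phi_k$. Bounding $\Psi_k$ by its tangent at $s_k:=\sigma\phi_kB(T)\mathbf 1_{\{|B(T)|\le\log(1/\sigma)\}}$, we find
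\[\cL\ge\sum_k\E\Big[\rho s_kY_k(T)-\frac\rho2s_k^2\Big]-o(\sigma^2)=\frac{\rho T\sigma^2}2\sum_k\phi_k-o(\sigma^2).\qedhere\]
\end{proof}

\subsection{Intermediate Players Who Only Subcontract}

The additional dimensions in Theorem \ref{thm:main} come from efforts made between curved links. Consider the variant of the model in which $A_k\equiv0$ is imposed for $k<N$, so that a response of such a player is just a plan in $\cP_{k+1}$. The outputs $X_1,\dots,X_N$ then equal a single process $X$. In this variant one state variable suffices exactly.

\begin{theorem}\label{thm:sub}
Suppose that Players $1,\dots,N-1$ only subcontract, that $r^N(a)=-\alpha a^2/2$ with $\alpha>0$, and that the links are Lipschitz. Then, for every $N$, every $\sigma>0$ and all positive tolerances, $V$ is the supremum of $J^0$ over the feasible plans in which every $R_k$ is a function of $X(T)$ and $A_N(t)$ is a function of $(t,X(t))$.
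\end{theorem}

We let Player $N$ choose the law of output directly, as is done for two players in \cite{CWZ,Heb,GRS}. The additional step is to show that the entire nested system of constraints is invariant under rearrangement.

\begin{proof}
Let $\mathcal D$ be the set of probability densities on $(\cC,\W)$ with finite moments of all orders, with convergence meaning convergence in every $L^p$, $p<\infty$. In the \emph{relaxed model}, Player $N$ chooses the density $f\in\mathcal D$ of $X$ at cost $\alpha\sigma^2\int f\log f\,d\W$. For fixed compensations, all utilities are continuous in $f$, because the links are Lipschitz. The constraints defining feasibility are strict inequalities, so they survive small perturbations of $f$.

We first check that the two models have the same functions $V_k$ and the same value $V$. By Lemma \ref{lem:facts}, every effort produces a density in $\mathcal D$ whose relaxed cost is no higher than the cost of the effort. Every smooth density is produced by an effort at exactly its relaxed cost, and smooth densities are dense in $\mathcal D$. Hence $V_N$ is the same in both models. Suppose that $V_k,\dots,V_N$ are the same. Then every plan in $\cP_k$ gives a relaxed feasible plan with the same compensations and density. Conversely, every relaxed feasible plan for Players $k,\dots,N$ is a limit of plans in $\cP_k$ with the same compensations. So $V_{k-1}$, or $V$ if $k=1$, is also the same.

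We next show that $V_k(\xi)$ depends only on the law of $\xi$ under $\W$. In the relaxed model, the utilities of Players $1,\dots,N$ are unchanged when $f$ and all compensations are composed with an automorphism $\Theta$ of the measure space $(\cC,\W)$. By downward induction, their sets of feasible plans are invariant and $V_k(\xi\circ\Theta)=V_k(\xi)$. Now let $\xi$ and $\xi'$ have the same law, and let $\delta>0$. Non-atomic standard measure spaces of equal finite mass are isomorphic modulo null sets. So some $\Theta$ maps $\{j\delta\le\xi'<(j+1)\delta\}$ onto $\{j\delta\le\xi<(j+1)\delta\}$ for every integer $j$. Then $|\xi\circ\Theta-\xi'|\le\delta$ almost everywhere, and $V_k(\xi)-\delta\le V_k(\xi')\le V_k(\xi)+\delta$. Letting $\delta\to0$ proves the claim. Consequently, feasibility in the relaxed model depends only on the joint law of $(f,\xi_1,\dots,\xi_N)$ under $\W$.

Take a relaxed feasible plan. After a perturbation which changes $J^0$ arbitrarily little, we may assume that $f$ takes finitely many values $f_1<\dots<f_n$, each with positive probability. Divide $\R$ into consecutive intervals $I_1<\dots<I_n$ with $\W(x(T)\in I_i)=\W(f=f_i)$. On $\{x(T)\in I_i\}$, set $f':=f_i$, and let $(\xi_1',\dots,\xi_N')$ be a Borel function of $x(T)$ whose conditional law is that of $(\xi_1,\dots,\xi_N)$ given $f=f_i$. Such a function exists because the law of $x(T)$ has no atoms.

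The new plan has the same joint law, so it is feasible and $\E q^0(R_1)$ is unchanged. Since $f'$ is a nondecreasing function of $x(T)$ with the same law as $f$, the Hardy--Littlewood rearrangement inequality gives
\[\int f'\,x(T)\,d\W\ge\int f\,x(T)\,d\W.\]
Thus $J^0$ has not decreased. Finally, approximate $f'$ by smooth densities which depend only on $x(T)$, and apply Lemma \ref{lem:facts}(ii).
\end{proof}

\end{document}
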